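\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}

\title{Global Capture Conditions for Heterogeneous Multi-Agent Pursuit\\ with Direction-Dependent Speeds}
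\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Area-based pursuit measures progress by the area of the evader's safe-reachable set, and its guarantees rely on pursuers that are at least as fast as the evader. This paper studies teams in which every member may be slower than the evader in most directions. Each agent has simple motion, and its velocity set is the unit ball of its own norm. We consider point capture in free space, with pursuers that observe the evader's current velocity. In the plane, if at least three pursuers are each faster than the evader in some direction, we prove that three properties are equivalent: the team captures from every initial state, the safe area is finite at every state, and in every direction some pursuer is strictly faster than the evader. The equivalence can fail for two pursuers. For ellipsoidal velocity sets it holds in every dimension and for every team size, under a decentralized closed-form law, provided that each pursuer is slower than the evader along at most one principal axis. With two slow axes it can fail in every dimension above two, even if each pursuer is replaced by any finite number of copies.
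\end{abstract}

\section{Introduction}
Teams of autonomous vehicles are often made of unlike members, in the hope that the strengths of one will make up for the weaknesses of another. Pursuit-evasion games give a precise setting in which to test that hope \citep{Isaacs}. The first question about a pursuit team, which comes before any question of optimality, is whether it can capture the evader wherever the engagement begins.

A widely used geometric tool for such games is the evader's safe-reachable set $\mathcal{S}_e$, the set of points at which the evader can arrive no later than any pursuer. \citet{MR} recently derived the gradients of its area $A_e$ for pursuers with heterogeneous speeds. Their framework treats a small safe area as a sign that the evader is contained, and it assumes that each pursuer is faster than the evader. Under that assumption any one pursuer could capture alone, so heterogeneity affects only how the capture happens. The situation changes when top speed depends on the direction of travel, as it does for a vehicle with unequal actuators along fixed axes. The safe area can then be finite at every state although no single pursuer can capture from every state. We ask whether such a finite area certifies that the team can.

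\begin{tcolorbox}[colback=gray!5!white,colframe=cyan!60!black,boxrule=0.5pt,arc=5pt]
Our main result is an exact condition for point capture in the plane, for arbitrary symmetric convex velocity sets. If at least three pursuers each outrun the evader in some direction, then the team captures from every initial state if and only if the safe area is finite at every state. This happens exactly when, in each direction, some pursuer outruns the evader (Theorem~\ref{thm:plane}).
\end{tcolorbox}

The condition involves only straight-line races, yet it decides the game against an evader that maneuvers freely. The proof is topological. The pursuers pass a line of sight from one to the next while rotating it. A half-turn exchanges the two ends of a line, so at some handover two pursuers must be on opposite sides of the evader, and these two close in. The strategy uses the evader's current velocity; sampled positions suffice for any positive capture radius.

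Neither restriction in the main result can be dropped. Two pursuers can satisfy the condition and still lose (Theorem~\ref{thm:two}), and in three dimensions so can arbitrarily many (Theorem~\ref{thm:space}). For ellipsoidal velocity sets, the condition remains exact in all dimensions and for all team sizes if each pursuer has at most one slow axis (Theorem~\ref{thm:ellipsoid}). The counterexample in space has two. Our equivalences concern capture from \emph{every} initial state. We do not classify the individual states of a team that fails the condition.

\section{Related Work}
Three lines of research bear on this problem: i)~control of the safe-reachable set, ii)~conditions for capture by a group, and iii)~guarding strategies.

Area minimization was developed for equal speeds in convex arenas \citep{Huang,Zhou} and extended to uncertain measurements by \citet{Shah}. The work of \citet{MR}, which is our starting point, treats unequal faster pursuers. A faster pursuer can keep the evader within any neighborhood of the initial Apollonius disc \citep{Dorothy}. Recent papers use the safe set to solve reach-avoid games with discrete-time pursuers \citep{IK} and to bound the size of winning coalitions \citep{ZJ}. These guarantees concern isotropic pursuers that are no slower than the evader.

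The classical capture conditions concern comparable velocity sets. \citet{Pshenichnyi} proved that equal-speed pursuers capture exactly when the evader starts in the interior of their convex hull. \citet{Chernousko} proved that the evader escapes any finite number of slower pursuers, and \citet{BRS} studied evasion for more general control sets. The method of resolving functions \citep{Chikrii} gives sufficient conditions for capture. In its basic form it assumes Pontryagin's condition, which here says that each pursuer's velocity set contains the evader's. We allow velocity sets that neither contain nor lie inside the evader's, and we know of no earlier necessary and sufficient condition for global capture in this case. We borrow two classical devices. One is to match the evader in all coordinates but one and spend the remaining speed on the last \citep{Pshenichnyi,Ivanov}. The other is Chernous'ko's idea of dodging different pursuers at different length scales.

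In graphs and polygons, a pursuer can guard a path by following a projection of the evader onto it. Three pursuers then suffice in planar settings, because two guard while the third divides the remaining territory \citep{AF,Bhadauria}. One step of our planar proof has the same pattern, with an interval of bearings in place of a territory.

\section{Problem Formulation}
There are $N$ pursuers at $\bp_1,\dots,\bp_N\in\R^d$ and one evader at $\be\in\R^d$, where $d\ge2$. Each agent has its own norm, which gives the time it needs for a displacement. The dynamics are
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\bp_i(t)&=\bu_i(t), & \|\bu_i(t)\|_i&\le1,\\
\dot\be(t)&=\bv(t), & \|\bv(t)\|_e&\le1,
\end{align}
\end{subequations}
with measurable inputs. Thus the velocity sets are arbitrary convex bodies symmetric about the origin. We write $|\cdot|$ for the Euclidean norm. The model of \citet{MR} is the case $d=2$, $\|\cdot\|_i=|\cdot|/V_i$ and $\|\cdot\|_e=|\cdot|/V_e$ with $V_i>V_e$.

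Let $\bz_i=\be-\bp_i$. \emph{Capture} occurs when $\bz_i=\zero$ for some $i$. The pursuers use non-anticipative strategies: their inputs up to time $t$ depend only on the evader's input up to time $t$. The team \emph{captures globally} if from every initial state it has a strategy that captures within a bounded time against every evader input.

The evader \emph{escapes} from a state if it can avoid capture forever, whatever the pursuers do. Our evasion strategies consist of straight legs, finitely many in each bounded time interval. Each leg is chosen at its start from the positions observed so far. Such a strategy determines a play, leg by leg, against any non-anticipative pursuit strategy. Escape from one state therefore rules out global capture.

The safe-reachable set and its area (volume, if $d>2$) are
\begin{equation}
\mathcal{S}_e=\bigcap_{i=1}^N\bigl\{\bq\in\R^d:\|\bq-\be\|_e\le\|\bq-\bp_i\|_i\bigr\},
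\qquad A_e=\operatorname{Vol}(\mathcal{S}_e).
\end{equation}
The directions in which pursuer $i$ outruns the evader form the open symmetric cone
\[
\mathcal{U}_i=\{\bx\in\R^d:\|\bx\|_i<\|\bx\|_e\}.
\]
We call the pursuer \emph{competitive} if $\mathcal{U}_i\neq\varnothing$. The \emph{covering condition} is
\begin{equation}\label{eq:C}
\mathcal{U}_1\cup\dots\cup\mathcal{U}_N=\R^d\setminus\{\zero\}.\tag{C}
\end{equation}
For example, let a planar evader have speed $1$. Two pursuers whose velocity sets are ellipses with semi-axes $2$ and $0.8$, placed at right angles, satisfy \eqref{eq:C}. Neither satisfies it alone.

\begin{proposition}[Finite Safe Area]\label{prop:area}
The area $A_e$ is finite at every state if and only if \eqref{eq:C} holds. If \eqref{eq:C} fails, the evader escapes from some state.
\end{proposition}
The proof is in the Technical Appendix. The rest of the paper concerns the sufficiency of \eqref{eq:C}.

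Knowledge of the evader's velocity is used only to obtain exact coincidence. Suppose the pursuers see only the positions $\be(k\Delta)$, $k=0,1,\dots$. They can chase a virtual evader that waits for time $\Delta$ and then follows the linear interpolation of these samples. Its path is admissible and stays within $\|\cdot\|_e$-distance $2\Delta$ of the real evader. Each capture theorem below thus gives capture within any positive radius from sampled positions.

\section{Cooperative Capture in the Plane}
Throughout this section $d=2$. We first describe four elementary maneuvers, then combine them into a team strategy, and finally show that two pursuers are not enough.

\subsection{Bearing Maneuvers}
Assume for now that the evader's velocity set is strictly convex. For $\theta\in\R$ put
\[
\bff(\theta)=(\cos\theta,\sin\theta)^\top,\qquad \bw(\theta)=(-\sin\theta,\cos\theta)^\top,
\]
and let $\ba(\theta)$ be the unique evader velocity $\bv$ that maximizes $\bff(\theta)^\top\bv$. The map $\ba$ is continuous, satisfies $\ba(\theta+\pi)=-\ba(\theta)$, and takes every value on the unit circle of $\|\cdot\|_e$. Define
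\begin{equation}
\Theta_i=\{\theta\in\R:\|\ba(\theta)\|_i<1\},\qquad
\Pi_\theta\bv=\frac{\bff(\theta)^\top\bv}{\bff(\theta)^\top\ba(\theta)}\,\ba(\theta).
\end{equation}
Each $\Theta_i$ is open and $\pi$-periodic, and it is non-empty when pursuer $i$ is competitive. Under \eqref{eq:C} these sets cover $\R$. Every evader velocity satisfies $|\bff(\theta)^\top\bv|\le\bff(\theta)^\top\ba(\theta)$, so
\begin{equation}\label{eq:proj}
\bff(\theta)^\top\Pi_\theta\bv=\bff(\theta)^\top\bv,\qquad \|\Pi_\theta\bv\|_i\le\|\ba(\theta)\|_i.
\end{equation}
Hence, for $\theta\in\Theta_i$, pursuer $i$ can copy the evader's motion along $\bff(\theta)$ with speed to spare.

We say that pursuer $i$ \emph{holds $\theta$ with sign $\sigma\in\{+1,-1\}$} if $\theta\in\Theta_i$ and $\bz_i=s\,\bw(\theta)$ with $\sigma s>0$. Since $\bw(\theta+\pi)=-\bw(\theta)$,
\begin{equation}\label{eq:flip}
\text{holding $\theta$ with sign $\sigma$ is the same as holding $\theta+\pi$ with sign $-\sigma$.}
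\end{equation}

\begin{lemma}[Bearing Maneuvers]\label{lem:man}
Let the evader's velocity set be strictly convex. Each of the following can be carried out against every evader input, unless capture occurs first.
\begin{enumerate}
\item \textbf{Hold.} A pursuer that holds $\theta$ continues to hold it, with the same sign, for as long as desired.
\item \textbf{Acquire.} From any position, pursuer $i$ comes to hold a prescribed $\theta\in\Theta_i$ with some sign.
\item \textbf{Slide.} If pursuer $i$ holds $\theta_0$ and $[\theta_0,\theta_1]\subset\Theta_i$, it comes to hold $\theta_1$ with the same sign.
\item \textbf{Squeeze.} Two pursuers that hold the same $\theta$ with opposite signs capture the evader.
\end{enumerate}
Each of the last three takes time at most $C(1+D)$. Here $D=\max_i|\bz_i|$ at the start of the maneuver, and $C$ depends only on the norms and the angles.
\end{lemma}
The proof is in the Technical Appendix. A pursuer has no control over the sign that it acquires, so the team strategy must succeed for every sequence of signs.

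\subsection{The Capture Condition}

\begin{theorem}[Exact Condition in the Plane]\label{thm:plane}
Let $d=2$, let the norms be arbitrary, and suppose that at least three pursuers are competitive. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the team captures globally;
\item the safe area $A_e$ is finite at every state;
\item the covering condition \eqref{eq:C} holds.
\end{enumerate}
When they hold, capture takes time at most $C\max_i|\bz_i(0)|$, where $C$ depends only on the norms.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:area} it remains to deduce (i) and the time bound from (iii).

\paragraph{Reduction to a Strictly Convex Evader}
Choose $c>0$ with $c|\bx|\le\|\bx\|_e$ for all $\bx$. For $0<\varepsilon<1$, the norm $(1-\varepsilon)\|\bx\|_e+\varepsilon c|\bx|$ is strictly convex and lies between $(1-\varepsilon)\|\bx\|_e$ and $\|\bx\|_e$. Giving this norm to the evader enlarges its velocity set. For small $\varepsilon$, condition \eqref{eq:C} persists by compactness, and competitive pursuers stay competitive. We may therefore use Lemma~\ref{lem:man}.

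\paragraph{Cells and Labels}
Fix a large integer $m$ and put $\theta_k=k\pi/m$ for $k\in\mathbb{Z}$. We call $[\theta_k,\theta_{k+1}]$ \emph{cell $k$}. The sets $\Theta_i$ form an open cover of the compact circle $\R/\pi\mathbb{Z}$. For large $m$ we can thus label each cell with a pursuer $c_k$ so that
\[
[\theta_k,\theta_{k+1}]\subset\Theta_{c_k},\qquad c_{k+m}=c_k.
\]
For large $m$, each non-empty $\Theta_i$ also contains three cells that are distinct modulo $m$. We can therefore arrange that at least three different labels occur.

Say that cell $k$ is \emph{occupied with sign $\sigma$} if pursuer $c_k$ holds $\theta_k$ with sign $\sigma$. Any cell can be occupied, with some sign, by an acquisition. In what follows, a pursuer keeps holding its angle until it is given another task. Pursuers that have had no task stand still.

\paragraph{The Relay}
Suppose cell $k$ is occupied with sign $\sigma$. Then pursuers $c_k$ and $c_{k+1}$, without help from the others, can either capture or occupy cell $k+1$ with sign $\sigma$. Indeed, $c_k$ slides to $\theta_{k+1}$. If $c_{k+1}=c_k$, we are done. Otherwise $c_{k+1}$ acquires $\theta_{k+1}$. If its sign is $\sigma$, we are done, and if its sign is $-\sigma$, the two pursuers squeeze.

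\paragraph{Forming a Bracket}
A \emph{bracket} is a pair of cells $k<l$, with $c_k\ne c_l$, that are occupied at the same time with opposite signs. Choose $k$ with $c_k\neq c_{k+1}$ and occupy cells $k$ and $k+1$. If the signs differ, they form a bracket. If the signs agree, then by \eqref{eq:flip} cell $k+m$ is occupied with the other sign, and $(k+1,k+m)$ is a bracket. In both cases we have a bracket of length less than $m$.

\paragraph{Closing the Bracket}
Let $(k,l)$ be a bracket. Suppose some cell $n$ with $k<n<l$ has a label outside $\{c_k,c_l\}$. Then pursuer $c_n$ occupies it. Its sign is opposite to that of cell $k$ or to that of cell $l$, which gives a shorter bracket. After fewer than $m$ such steps we reach a bracket $(k,l)$ in which the cells $k,\dots,l$ all have labels in $\{c_k,c_l\}$.

Let $n$ be the first cell after $l$ whose label lies outside $\{c_k,c_l\}$. Since three labels occur in each period, $n$ exists and $n<l+m$. Pursuer $c_n$ occupies cell $n$, with sign $-\sigma$ say. One of the cells $k$ and $l$ has sign $\sigma$. Starting from that cell, repeat the relay until capture occurs or cell $n-1$ is occupied with sign $\sigma$. These relays use only $c_k$ and $c_l$, so $c_n$ holds $\theta_n$ throughout. Finally $c_{n-1}$ slides to $\theta_n$. Two pursuers now hold $\theta_n$ with opposite signs, and they squeeze.

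\paragraph{Capture Time}
The number of maneuvers is bounded in terms of $m$, and they use finitely many angles modulo $\pi$. The distances $|\bz_i|$ grow at a bounded rate. Lemma~\ref{lem:man} therefore bounds the total time by a constant whenever $\max_i|\bz_i(0)|=1$. The dynamics \eqref{eq:dyn} are invariant under a common rescaling of space and time, which gives the stated bound.
\end{proof}

\subsection{Why Three Pursuers Are Needed}
In the last step of the proof, one pursuer holds its angle while two others relay. The next result shows that the third pursuer cannot in general be spared, whatever strategy is used.

\begin{theorem}[Failure for Two Pursuers]\label{thm:two}
There is a planar game with $N=2$ in which both pursuers are competitive and \eqref{eq:C} holds, but the evader escapes from a non-empty open set of states. From these states it can make $\min_i|\bz_i(t)|\to\infty$.
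\end{theorem}

\begin{proof}
For $k\in\mathbb{Z}/8\mathbb{Z}$ let $\bff_k=\bff(k\pi/4)$, so that
\begin{equation}\label{eq:rec}
\bff_{k-1}+\bff_{k+1}=\sqrt2\,\bff_k.
\end{equation}

\paragraph{The Velocity Sets}
Let $\|\bx\|_e=\max_k\bff_k^\top\bx$. Its unit ball $E$ is a regular octagon with edge midpoints $\bff_k$. Let $\ba_k$ be the vertex with $\bff_k^\top\ba_k=\bff_{k+1}^\top\ba_k=1$. Put $\bg_k=\bff_k+\bff_{k+1}$, $\gamma=1+1/\sqrt2$ and $\eta=10^{-6}$. Pursuer $i\in\{1,2\}$ has velocity set $(1+\eta)K_i$, where
\[
K_i=\{\bx\in E:\bg_k^\top\bx\le\gamma\text{ for all }k\not\equiv i\ (\mathrm{mod}\ 2)\}.
\]
Thus $K_i$ is the octagon with every other corner cut off, and it is symmetric about the origin.

We have $\bg_l^\top\bff_k\le\gamma$ for all $k,l$, and $\bg_l^\top\ba_k\le\sqrt2<\gamma$ for $l\ne k$. So, for $k\equiv i\pmod 2$, the set $K_i$ contains the quadrilateral with vertices $\zero,\bff_k,\ba_k,\bff_{k+1}$. These eight quadrilaterals cover $E$. Since $\eta>0$, condition \eqref{eq:C} holds and both pursuers are competitive.

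\paragraph{The Invariant}
Given $k$, let $i$ be the pursuer with $i\equiv k\pmod2$ and let $j$ be the other. For $\rho>0$, call the state \emph{$(k,\rho)$-good} if
\begin{enumerate}[label=(\alph*)]
\item $\bff_k^\top\bz_i\ge\rho$ and $\bff_{k+1}^\top\bz_i\ge\rho$;
\item $\bff_l^\top\bz_j\ge\rho/200$ for at least one $l\in\{k,k+1\}$;
\item $\|\bz_1\|_e\le100\rho$ and $\|\bz_2\|_e\le100\rho$.
\end{enumerate}
Every state near $\bz_1=\bz_2=2\rho\,\ba_0$ is $(0,\rho)$-good.

From a $(k,\rho)$-good state, the evader moves with velocity $\ba_k$ for time $3000\rho$. The components of $\bz_1$ and $\bz_2$ along $\bff_k$ and $\bff_{k+1}$ decrease at rate at most $\eta$, hence by at most $0.003\rho$ in total. By (a) and (b), both $\|\bz_1\|_e$ and $\|\bz_2\|_e$ stay at least $0.002\rho$ during this leg.

Meanwhile $\bg_k^\top\bz_j$ increases at rate at least $2-(1+\eta)\gamma>1/4$. By (c) it ends at no less than $750\rho-200\rho=550\rho$. The larger of $\bff_k^\top\bz_j$ and $\bff_{k+1}^\top\bz_j$ is then at least $275\rho$. Put $k'=k+1$ if the second is larger, and $k'=k-1$ otherwise. By \eqref{eq:rec},
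\[
\min\{\bff_{k'}^\top\bz_j,\ \bff_{k'+1}^\top\bz_j\}\ge(\sqrt2-1)\,275\rho>100\rho.
\]
Since $j\equiv k'\pmod 2$, this is (a) for $(k',100\rho)$. The pairs $\{k,k+1\}$ and $\{k',k'+1\}$ share an index $l$, and $\bff_l^\top\bz_i\ge0.997\rho\ge100\rho/200$. This is (b). Finally, $\|\bz_1\|_e$ and $\|\bz_2\|_e$ grow at rate less than $3$, so they end below $9100\rho$. This gives (c).

The new state is therefore $(k',100\rho)$-good, and the evader repeats the step. The durations of the legs and the lower bounds on the distances both grow geometrically.
\end{proof}

By rescaling, no positive capture radius restores global capture in this example. By Theorem~\ref{thm:plane}, any third competitive pursuer does, however narrow its fast cone and however slow it is in other directions.

\section{Ellipsoidal Velocity Sets in Any Dimension}
We now let $d\ge2$ be arbitrary and suppose that all velocity sets are ellipsoids centered at the origin. This amounts to replacing the scalar speeds of the isotropic model by invertible matrices. After a linear change of coordinates we may assume $\|\cdot\|_e=|\cdot|$. A principal axis of a pursuer's ellipsoid is then called \emph{slow} if its semi-axis is shorter than $1$.

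\subsection{One Slow Axis: A Decentralized Strategy}
Suppose pursuer $i$ has at most one slow axis. Let $b_i$ be its shortest semi-axis, let $\bn_i$ be a unit vector along that axis, and let $P_i$ be the orthogonal projection onto $\bn_i^\perp$. Then
\begin{equation}\label{eq:split}
\|\bx\|_i^2=\|P_i\bx\|_i^2+(\bn_i^\top\bx)^2/b_i^2,\qquad \|P_i\bx\|_i\le|P_i\bx|.
\end{equation}
Call the pursuer \emph{aligned} if $P_i\bz_i=\zero$. In that case orient $\bn_i$ so that $\bn_i^\top\bz_i>0$. With $R_i(\bv)=(1-\|P_i\bv\|_i^2)^{1/2}$, consider the law
\begin{equation}\label{eq:law}
\bu_i=
\begin{cases}
P_i\bv+\bigl(1-\|P_i\bv\|_i\bigr)\dfrac{P_i\bz_i}{\|P_i\bz_i\|_i}, & \text{if not aligned},\\[3mm]
P_i\bv+b_iR_i(\bv)\,\bn_i, & \text{if aligned}.
\end{cases}
\end{equation}
It is admissible by the triangle inequality and \eqref{eq:split}. Before alignment, $P_i\bz_i$ keeps its direction, and after alignment it stays zero. The law uses no information about the other pursuers.

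\begin{theorem}[Exact Condition with One Slow Axis]\label{thm:ellipsoid}
Let $d\ge2$ and $N\ge1$. Suppose the velocity sets are ellipsoids and every competitive pursuer has at most one slow axis. Then the team captures globally if and only if \eqref{eq:C} holds. In that case the law \eqref{eq:law}, used by all competitive pursuers, captures within time $C\max_i|\bz_i(0)|$, where $C$ depends only on the norms.
\end{theorem}

In the plane, a competitive pursuer cannot have two slow axes. The theorem therefore covers every planar game with elliptical velocity sets, including $N=2$.

\begin{proof}
Necessity is in Proposition~\ref{prop:area}. Assume \eqref{eq:C} and discard the pursuers that are not competitive. By \eqref{eq:split}, the function
\[
Q_i(\bx)=\bigl(|\bx|^2-\|P_i\bx\|_i^2\bigr)^{1/2}
\]
is the square root of a positive semidefinite quadratic form, so it is convex. Moreover,
\begin{equation}\label{eq:Q}
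\bx\in\mathcal{U}_i\iff|\bn_i^\top\bx|<b_iQ_i(\bx),\qquad\qquad Q_i(\bv)\le R_i(\bv)\quad\text{for }|\bv|\le1.
\end{equation}

The play before capture splits into at most $N+1$ phases. In each phase the set of aligned pursuers and their orientations are fixed. Define $D_i=\|P_i\bz_i\|_i$ if pursuer $i$ is not aligned, and $D_i=\bn_i^\top\bz_i$ if it is. The phase ends when some $D_i$ reaches zero. Under \eqref{eq:law} we have $\dot D_i=\psi_i(\bv)$, where
\[
\psi_i(\bv)=
\begin{cases}
\|P_i\bv\|_i-1, & \text{if not aligned},\\
\bn_i^\top\bv-b_iR_i(\bv), & \text{if aligned}.
\end{cases}
\]

\paragraph{No Mixture of Velocities Stalls Every Pursuer}
Suppose a probability measure $\nu$ on the closed unit ball satisfies $\int\psi_i\,d\nu\ge0$ for all $i$. Let $\bar\bv$ be its mean.

If pursuer $i$ is not aligned, then $\psi_i\le0$ everywhere, so $\|P_i\bv\|_i=1$ almost surely. Hence $R_i=Q_i=0$ almost surely. Jensen's inequality gives $Q_i(\bar\bv)=0$, and so $\bar\bv\notin\mathcal{U}_i$. If pursuer $i$ is aligned, then
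\begin{equation}\label{eq:jensen}
\bn_i^\top\bar\bv\ \ge\ b_i\int R_i\,d\nu\ \ge\ b_i\int Q_i\,d\nu\ \ge\ b_iQ_i(\bar\bv),
\end{equation}
and again $\bar\bv\notin\mathcal{U}_i$.

Condition \eqref{eq:C} now forces $\bar\bv=\zero$. By \eqref{eq:jensen}, $R_i=0$ almost surely for the aligned pursuers as well. So some $\bv$ in the unit ball has $R_i(\bv)=0$ for all $i$. It is nonzero because $R_i(\zero)=1$, and by \eqref{eq:Q} it lies in no $\mathcal{U}_i$. This contradicts \eqref{eq:C}.

\paragraph{Length of a Phase}
We have shown that the function $\nu\mapsto\min_i\int\psi_i\,d\nu$ is negative. It is weakly continuous on the weakly compact set of probability measures on the ball, so it is at most $-\delta$ for some $\delta>0$. One $\delta$ serves for all of the finitely many patterns of alignment and orientation.

If a phase has lasted for time $T>0$, let $\nu$ be the distribution of $\bv(t)$ over that interval. Then some $D_i$ has dropped by at least $\delta T$. The phase thus lasts at most $\max_iD_i/\delta$, evaluated at its start. There are at most $N+1$ phases and distances grow at a bounded rate, so the time bound follows.
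\end{proof}

For vehicles with an axis of symmetry, the theorem yields an additive rule for composing a team.

\begin{corollary}[Team Design]\label{cor:design}
Let the evader have speed $1$ in all directions. Let pursuer $i$ have one semi-axis $b_i<1$ and $d-1$ semi-axes equal to $V_i>1$. Define $\beta_i\in(0,\pi/2)$ by
\[
\sin^2\beta_i=\frac{1-V_i^{-2}}{b_i^{-2}-V_i^{-2}}.
\]
The slow axes can be given fixed directions for which the team captures globally if and only if $\sum_i\beta_i>\pi/2$.
\end{corollary}
The proof, which uses the zone theorem of \citet{JP}, is in the Technical Appendix.

\subsection{Two Slow Axes: Escape from Any Number of Pursuers}
In the plane, enough pursuers with thin needle-shaped velocity sets capture globally, provided their fast cones cover all directions. In space this is false. Let $d=3$ and $\|\cdot\|_e=|\cdot|$. Suppose each pursuer has a unit vector $\bn_i$, now its \emph{fast} axis, such that the orthogonal projection $P_i$ onto $\bn_i^\perp$ satisfies
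\begin{equation}\label{eq:needle}
|P_i\bu|\le b<\tfrac13\qquad\text{whenever }\|\bu\|_i\le1.
\end{equation}
The speed along $\bn_i$ may be arbitrarily large. The next lemma lets the evader pass any finite set of such pursuers whose axes are roughly parallel.

\begin{lemma}[Dodging]\label{lem:dodge}
Assume \eqref{eq:needle}. Let $\bxi$ be a unit vector and put
\[
\mathcal{G}=\{\bg\in\R^3:|\bg|=1,\ 0\le\bxi^\top\bg\le1/\sqrt3\}.
\]
Let $J$ be a set of pursuers with $|P_i\bxi|\le1/\sqrt3$ and $P_i\bz_i(0)\ne\zero$ for all $i\in J$. For every $\bg\in\mathcal{G}$, $T>0$ and $\varepsilon>0$, the evader can ensure, using finitely many straight legs, that
\[
P_i\bz_i(t)\neq\zero\quad(i\in J),\qquad|\be(t)-\be(0)-t\bg|\le\varepsilon\qquad\text{for all }t\in[0,T].
\]
\end{lemma}
The proof is in the Technical Appendix. To use the lemma, the evader keeps moving obliquely away from the origin. Only pursuers with roughly radial axes can then come near it.

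\begin{theorem}[Failure in Space]\label{thm:space}
Let the evader have speed $1$ in all directions.
\begin{enumerate}
\item In $\R^3$, let any finite number of pursuers satisfy \eqref{eq:needle} and start in a ball of radius $\rho>0$. If the evader starts at distance at least $2\rho$ from its center, then it escapes.
\item For every $d\ge3$ and $\Lambda>1$ there is a team of ellipsoidal pursuers, each with exactly two slow axes, such that in every direction some pursuer has speed at least $\Lambda$, but the team does not capture globally. This remains so if each pursuer is replaced by any finite number of copies.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the evasion strategy first and the team second.

\paragraph{The Evasion Strategy}
Increasing $b$ if necessary, assume $0.3\le b<1/3$. Choose $r$ with $\sqrt3\,b<r<1/\sqrt3$, and then $\lambda>0$ with $b+2\lambda\le r/\sqrt3$. Put the origin at the center of the ball and start the clock at $t_0=\rho/b$. Then
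\[
|P_i\bp_i(t)|\le bt\quad(t\ge t_0),\qquad|\be(t_0)|\ge2bt_0\ge rt_0.
\]
Let $t_n=(1+\lambda)^nt_0$. Suppose that $|\be(t_n)|\ge rt_n$ and $P_i\bz_i(t_n)\ne\zero$ for all $i$. We show that the evader can reach time $t_{n+1}$ uncaptured, with the same two properties.

Put $\bxi=\be(t_n)/|\be(t_n)|$ and $J=\{i:|P_i\bxi|\le1/\sqrt3\}$. For $i\notin J$ and $t\in[t_n,t_{n+1}]$, however the agents move,
\[
|P_i\bz_i(t)|>\frac{rt_n}{\sqrt3}-\lambda t_n-b(1+\lambda)t_n\ge0.
\]
Against the pursuers in $J$, apply Lemma~\ref{lem:dodge} with a unit vector $\bg$ satisfying $\bxi^\top\bg=1/\sqrt3$, with $T=\lambda t_n$, and with $\varepsilon=(1/\sqrt3-r)T$. Then no $P_i\bz_i$ vanishes on $[t_n,t_{n+1}]$, and
\[
|\be(t_{n+1})|\ge\bxi^\top\be(t_{n+1})\ge rt_n+T/\sqrt3-\varepsilon=rt_{n+1}.
\]

At time $t_0$ some $P_i\bz_i$ may vanish, necessarily with $i\in J$. In that case the evader begins the first stage by moving with velocity $\bg$ for a very short time, and applies the lemma afterwards. No capture occurs meanwhile, since all $\bz_i(t_0)$ are nonzero and all speeds are finite. The vanishing projections become nonzero because $|P_i\bg|\ge1/3>b$ by \eqref{eq:F1} in the Appendix, and the others stay nonzero. Since $t_n\to\infty$, the evader escapes.

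\paragraph{The Team}
Fix $0<b<1/3$ and a three-dimensional subspace $W\subset\R^d$. Choose finitely many unit vectors $\bn_i\in W$ such that every unit vector of $W$ is within $b/(2\Lambda)$ of one of them. Give pursuer $i$ two semi-axes $b$ in the plane $W\cap\bn_i^\perp$, and let all its other semi-axes be $2\Lambda$. For every unit $\bx\in\R^d$, the component of $\bx$ in one of these planes has length at most $b/(2\Lambda)$. For the corresponding pursuer,
\[
\|\bx\|_i\le\frac1{2\Lambda}+\frac1{2\Lambda}=\frac1\Lambda.
\]
The orthogonal projections of the pursuers onto $W$ satisfy \eqref{eq:needle}. From suitable states the evader therefore escapes by moving parallel to $W$ and playing the strategy above against these projections. The number of copies plays no role.
\end{proof}

If all these pursuers start at one point, $\mathcal{S}_e$ lies inside the Apollonius ball of an isotropic pursuer of speed $\Lambda$ at that point. Thus, at a fixed initial separation, the safe volume can be arbitrarily small while the evader still avoids point capture forever.

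\section{Conclusion}
We asked whether a safe area that is finite at every state certifies global point capture when speeds depend on direction. In the plane it does, for arbitrary symmetric convex velocity sets, once three pursuers are competitive. A team can therefore be built from members that each outrun the evader only in a narrow range of directions. The certificate can fail for two pursuers. For ellipsoidal velocity sets it is valid in every dimension when each pursuer has at most one slow axis, and above dimension two it can fail when pursuers have two.

Several questions remain open. We have no exact condition for two planar pursuers with general norms, or for spatial teams with several slow axes. We have also not treated asymmetric velocity sets or obstacles, and our capture times are not claimed to be optimal. Finally, it would be useful to know for which of these teams the area-gradient law itself achieves capture.

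\section{Technical Appendix}

\subsection{Proof of Proposition \ref{prop:area}}
\begin{proof}
If \eqref{eq:C} holds, compactness gives $\kappa<1$ with $\min_i\|\bx\|_i\le\kappa\|\bx\|_e$ for all $\bx$. For $\bq\in\mathcal{S}_e$ and $\bx=\bq-\be$,
\[
\|\bx\|_e\le\min_i\|\bx+\bz_i\|_i\le\kappa\|\bx\|_e+\max_i\|\bz_i\|_i.
\]
Hence $\mathcal{S}_e$ is bounded.

If \eqref{eq:C} fails, choose $\ba$ with $\|\ba\|_e=1\le\|\ba\|_i$ for all $i$, and take the state with $\bz_i=\ba$ for all $i$. Let $t\ge0$, and let $\by$ have length at most $1/2$ in each of the $N+1$ norms. The point $\bq=\be+t\ba+\by$ satisfies
\[
\|\bq-\be\|_e\le t+\tfrac12\le(t+1)\|\ba\|_i-\|\by\|_i\le\|\bq-\bp_i\|_i.
\]
So $\mathcal{S}_e$ contains a half-infinite tube and $A_e=\infty$. From this state, the constant velocity $\ba$ keeps $\|\bz_i(t)\|_i\ge(t+1)\|\ba\|_i-t\ge1$ for all $t$ and $i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:man}}
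\begin{proof}
In each maneuver, the angles used by pursuer $i$ form a compact subset of $\Theta_i$. By \eqref{eq:proj} there is $\varepsilon>0$ such that $\Pi_\theta\bv+\by$ is admissible for each pursuer involved, for all these angles, all evader velocities $\bv$, and all $|\by|\le\varepsilon$. Let $M$ bound $|\bv-\bu_i|$ over all admissible velocities. We start the clock at $0$ and write $\bff,\bw$ for $\bff(\theta),\bw(\theta)$.

\paragraph{Hold}
Take $\bu_i=\Pi_\theta\bv$. By \eqref{eq:proj}, $\bff^\top\bz_i$ stays zero, so $\bz_i=s(t)\bw$. The continuous function $s$ cannot change sign without capture.

\paragraph{Acquire}
Take $\bu_i=\Pi_\theta\bv+\varepsilon\operatorname{sgn}(\bff^\top\bz_i)\,\bff$. Then $|\bff^\top\bz_i|$ decreases at rate $\varepsilon$ and reaches zero by time $D/\varepsilon$. At that moment the pursuer has captured or holds $\theta$.

\paragraph{Slide}
Define $\theta(t)$ by $\theta(0)=\theta_0$ and $\dot\theta=\varepsilon/(1+D+Mt)$. It reaches $\theta_1$ at time
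\[
\frac{1+D}{M}\Bigl(\exp\bigl(M(\theta_1-\theta_0)/\varepsilon\bigr)-1\Bigr).
\]
Until then, with $\bff$ and $\bw$ evaluated at $\theta(t)$, take
\[
\bu_i=\Pi_{\theta(t)}\bv+\dot\theta\,(\bw^\top\bz_i)\,\bff.
\]
The resulting equation for $\bz_i$ is linear and has a unique solution. The input is admissible as long as $|\bz_i|\le1+D+Mt$. While it is admissible, $|\bz_i|\le D+Mt$. By continuity it is admissible throughout. Since $\dot\bff=\dot\theta\,\bw$,
\[
\frac{d}{dt}\bigl(\bff^\top\bz_i\bigr)=\dot\theta\,\bw^\top\bz_i+\bff^\top(\bv-\bu_i)=0.
\]
Thus $\bz_i=s(t)\bw(\theta(t))$, and $s$ keeps its sign unless capture occurs.

\paragraph{Squeeze}
Let $\bz_i=s_i\bw$ and $\bz_j=s_j\bw$ with $s_i>0>s_j$. Take $\bu_i=\Pi_\theta\bv+\varepsilon\bw$ and $\bu_j=\Pi_\theta\bv-\varepsilon\bw$. Both relative positions remain multiples of $\bw$, and $s_i-s_j$ decreases at rate $2\varepsilon$. Initially $s_i-s_j\le2D$, so $s_i$ or $s_j$ vanishes by time $D/\varepsilon$.
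\end{proof}

\subsection{Proof of Corollary \ref{cor:design}}
\begin{proof}
Let $\bn_i$ be the direction of the slow axis. For a unit vector $\bx$ with $s=\bn_i^\top\bx$, we have $\|\bx\|_i^2=(1-s^2)/V_i^2+s^2/b_i^2$. So $\bx\in\mathcal{U}_i$ exactly when $|s|<\sin\beta_i$. By Theorem~\ref{thm:ellipsoid}, the team captures globally exactly when these open zones cover the unit sphere.

The theorem of \citet{JP} states that if closed zones $\{\bx:|\bn_i^\top\bx|\le\sin\alpha_i\}$, with $0<\alpha_i<\pi/2$, cover the unit sphere, then $\sum_i\alpha_i\ge\pi/2$. If our open zones cover, then by compactness so do slightly narrower closed ones. Hence $\sum_i\beta_i>\pi/2$.

Conversely, let $\sum_i\beta_i>\pi/2$ and fix a plane through the origin. Its lines through the origin form a circle of length $\pi$, which can be covered by open arcs of lengths $2\beta_i$. Choose $\bn_i$ in this plane, perpendicular to the middle line of arc $i$. For a unit vector $\bx$ with projection $\bx'\neq\zero$ onto the plane, some $i$ has $|\bn_i^\top\bx|=|\bn_i^\top\bx'|<|\bx'|\sin\beta_i\le\sin\beta_i$. If $\bx'=\zero$, then $\bx$ lies in every zone.
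\end{proof}

\subsection{Proof of Lemma \ref{lem:dodge}}
\begin{proof}
We record two geometric facts and then use induction on $|J|$.

\paragraph{Geometry}
Let $\varphi=\arcsin(1/\sqrt3)$. For $i\in J$, orient $\bn_i$ so that its angle with $\bxi$ is at most $\varphi$. The angle between $\bg\in\mathcal{G}$ and $\bxi$ lies in $[\pi/2-\varphi,\pi/2]$. The angle between $\bg$ and $\bn_i$ therefore lies in $[\pi/2-2\varphi,\pi/2+\varphi]$, and
\begin{equation}\label{eq:F1}
|P_i\bg|\ge\cos2\varphi=\tfrac13\qquad(\bg\in\mathcal{G}).
\end{equation}
Next, let $\bx\perp\bn_i$ be a unit vector. The vector $\bx-(\bxi^\top\bx/\bxi^\top\bn_i)\bn_i$ is orthogonal to $\bxi$ and has length at most $(1+\tan^2\varphi)^{1/2}=\sqrt{3/2}$. Normalizing it shows that
\begin{equation}\label{eq:F2}
P_i\bg'=\sigma\bx\quad\text{for some }\bg'\in\mathcal{G}\text{ and some }\sigma\ge\sqrt{2/3}.
\end{equation}

\paragraph{Clear Runs}
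If $J$ is empty, the evader moves with velocity $\bg$. Otherwise fix $j\in J$, assume the lemma for $J\setminus\{j\}$, and write $\by=P_j\bz_j$. A \emph{run} is a pair $(\bg',\tau)$ with $\bg'\in\mathcal{G}$ and $\tau>0$. It is \emph{clear} at time $s$ if
\[
|\by(s)+tP_j\bg'|-bt>0\qquad\text{for all }t\in[0,\tau].
\]
The left side then has a positive minimum $\mu$. The evader \emph{executes} a clear run by applying the induction hypothesis with velocity $\bg'$, duration $\tau$, and any tolerance smaller than $\mu$. This keeps $P_i\bz_i\ne\zero$ for $i\in J\setminus\{j\}$. It also keeps $\by\ne\zero$, because $P_j\bp_j$ moves at speed at most $b$.

\paragraph{The Three Steps}
Let $\delta=\varepsilon/40$ and $\bh=P_j\bg/|P_j\bg|$. The evader executes the runs below, cutting the last one short at time $T$. There are at most $2T/\delta+3$ runs, and their tolerances are chosen to have sum less than $\delta$.
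\begin{enumerate}
\item While $|\by|>\delta$ at the start of a run, execute $(\bg,\delta/2)$. This run is clear, since $|\by+tP_j\bg|>\delta-t\ge bt$ for $t\le\delta/2$.

\item At the first start of a run with $|\by|\le\delta$, choose a unit vector $\bh'$ orthogonal to $\bn_j$ and $\bh$, with $\bh'^\top\by\ge0$. By \eqref{eq:F2}, applied to $(\bh+\bh')/\sqrt2$, there is $\bg'\in\mathcal{G}$ such that $P_j\bg'$ has components at least $1/\sqrt3$ along both $\bh$ and $\bh'$. Execute $(\bg',10\delta)$. This run is clear, because $\by\neq\zero$ and $\bh'^\top(\by+tP_j\bg')\ge t/\sqrt3>bt$ for $t>0$. At its end,
\[
\bh^\top\by\ge-\delta+10\delta\Bigl(\frac1{\sqrt3}-\frac13\Bigr)-\delta>0.
\]

\item Execute one run with velocity $\bg$ for all the remaining time. It is clear, since \eqref{eq:F1} gives $\bh^\top(\by+tP_j\bg)>t/3\ge bt$.
\end{enumerate}
Only the second step has a nominal velocity other than $\bg$, and it displaces the evader by at most $20\delta$ from the intended motion. The total deviation is therefore at most $21\delta<\varepsilon$. Each run consists of finitely many straight legs by the induction hypothesis, and so does the whole strategy.
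\end{proof}

\end{document}
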